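# How Much Symmetry Does a Prior Need to Improve on the MLE of a Bounded Normal Mean?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,I_p)$ with $p\ge2$ and $\|\theta\|\le m$, and let the loss be squared error. For $m$ up to a multiple of $\sqrt p$, every orthogonally invariant prior on the ball is known to yield a Bayes estimator that dominates the maximum likelihood estimator. We determine what remains of this property when the prior has less symmetry. For the priors symmetric about the origin, we find the largest Bayes estimator risk at every $\theta$. This gives the exact radius up to which all of them yield dominance, which is asymptotic to $(p/2\pi)^{1/4}$. The same is done for mixtures of uniform priors on centered spheres in $k$-dimensional subspaces, for every $k<p$. For the priors invariant under a closed group $G\subset O(p)$, the squared radius has order $w\sqrt p$, where $w$ is the smallest Gaussian width of an orbit on the unit sphere. It is asymptotic to $w\sqrt p/2$ when $w=o(\sqrt p)$. No finite group gives a radius of larger order than $p^{1/4}(\log p)^{1/2}$, and this order is attained when $p$ is a power of 2. If the prior is only required to have mean zero, the radius stays between two absolute constants.

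*Key words and phrases.* Maximum likelihood estimator, restricted parameter space, Bayes estimators, universal dominance, Gaussian width, modified Bessel function.

## 1. Introduction

Suppose that $X\sim N_p(\theta,I_p)$ and that $\theta$ is known to lie in $\Theta(m)=\{\theta\in\mathbb R^p:\|\theta\|\le m\}$. The maximum likelihood estimator $\delta_{\rm mle}(x)=(1\wedge m/\|x\|)x$ is inadmissible under squared error loss. It is natural to ask which priors $\pi$ on $\Theta(m)$ give Bayes estimators $\delta_\pi$ that dominate it.

Casella and Strawderman (1981) showed that the two-point boundary prior does so when $p=1$ and $m\le1$. Marchand and Perron (2001) extended this to the boundary uniform prior for $m\le\sqrt p$. They also found that, for small enough $m$, dominance holds for *every* orthogonally invariant prior. Fourdrinier and Marchand (2010) enlarged the range of this *universal dominance* to a radius asymptotic to $\sqrt{p/3}$. Kortbi and Marchand (2012) obtained an analogue for unknown variance, with $X$ as the benchmark.

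In these multivariate results the prior is spherically symmetric. The estimator is then collinear with $X$, and risks can be compared conditionally on $\|X\|$. This excludes discrete priors, model averaging priors, and almost all product priors truncated to the ball. Some condition is certainly needed, since a point mass on the boundary never yields dominance. To our knowledge, it has not been asked how much of the invariance is needed, and no universal dominance result is available for a larger class of priors when $p\ge2$. The closest work we know on the worst-case risk of a posterior mean is that of Chen (2023), who treats $p=1$ under moment constraints and does not consider dominance.

We answer this question here. Section 3 gives the exact upper envelope of the risks of Bayes estimators over a nested sequence of classes, starting with all symmetric priors. This yields necessary and sufficient conditions for universal dominance in every dimension $p\ge2$. We also show there that mean zero is enough only on balls of bounded radius. Section 4 treats priors invariant under an arbitrary closed subgroup of $O(p)$, for which a single geometric quantity determines the order of the radius. That section ends with examples and with Table 1, which summarizes the results. Section 2 contains the notation and preliminary facts.

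## 2. Definitions and preliminaries

Throughout, $p\ge2$, $R=\|X\|$, $\lambda=\|\theta\|$ and $Z=X-\theta$. We write $W_k$ for the square root of a $\chi^2_k$ variable, $\mu_k=\mathrm EW_k$, and $P_S$ for the orthogonal projection onto a subspace $S$. The letters $c$ and $C$ denote positive absolute constants. The *covariance inequality* is the fact that two nondecreasing functions of one real random variable are nonnegatively correlated.

The risk is $R(\theta,\delta)=\mathrm E_\theta\|\delta(X)-\theta\|^2$. It is convenient to compare estimators through the *gain*
$$D(\theta,\delta)=m^2+\lambda^2-R(\theta,\delta)=\mathrm E_\theta[m^2-\|\delta(X)\|^2+2\theta'\delta(X)].$$
*Universal dominance* holds for a class of priors at radius $m$ if $\delta_\pi$ dominates $\delta_{\rm mle}$ on $\Theta(m)$ for every $\pi$ in the class that is supported in $\Theta(m)$. The *cutoff* of the class is the supremum of these radii, and is zero if there are none.

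Let $s=(S,a)$, where $S$ is a $k$-dimensional subspace and $0\le a\le m$. Let $\pi_s$ be the uniform distribution on $\{t\in S:\|t\|=a\}$. We denote by $\Pi_k$ the class of all mixtures $\int\pi_s\,\sigma(ds)$. Then
$$\Pi_1\supset\Pi_2\supset\cdots\supset\Pi_p .$$
The class $\Pi_1$ consists of all priors invariant under $\theta\mapsto-\theta$, and $\Pi_p$ consists of the orthogonally invariant priors.

With $I_\nu$ the modified Bessel function, put $\rho_k=I_{k/2}/I_{(k/2)-1}$ and $L_k(y)=\int_0^y\rho_k(v)\,dv$. In particular, $\rho_1=\tanh$.

**Lemma 1** [Watson (1983); Marchand and Perron (2001), Section 2].

(a) *$\rho_k$ increases from 0 to 1, and $\rho_k(y)/y$ decreases from the limit $1/k$ at 0.*

(b) *$\rho_k'(y)=1-\rho_k^2(y)-(k-1)\rho_k(y)/y$.*

(c) *$\int e^{t'x}\pi_s(dt)=\exp L_k(a\|P_Sx\|)$, and $\mathrm E_\theta[\theta'X/R\mid R]=\lambda\rho_p(\lambda R)$.*

Define $\psi_k$ on $[0,\infty)$ by $\psi_k(L_k(y))=y\rho_k(y)$. Let $H_p(m)$ be the value of $R(\theta,\delta_{\rm mle})/m^2$ at $\lambda=m$. The next two lemmas are proved in the Appendix.

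**Lemma 2.** *The function $\psi_k$ is concave and $1\le\psi_k'\le2$.*

**Lemma 3.** (a) *$D(\theta,\delta_{\rm mle})$ is positive and strictly increasing in $\lambda$.*

(b) *$H_p$ is continuous and nonincreasing, with $H_p(0+)=2$ and $H_p(m)\le p/m^2$.*

(c) *Let $\eta=m/\sqrt p$ and $\nu_p=\mu_p/\sqrt p$. Then $3/4<\nu_p\le1$, and $D(\theta,\delta_{\rm mle})<m^2\nu_p\,\eta(2+\eta)$ on $\Theta(m)$.*

For a prior $\pi$ on $\Theta(m)$, let
$$f(x)=\log\int\exp(t'x-\|t\|^2/2)\,\pi(dt).$$
Then $\delta_\pi=\nabla f$, and the Hessian of $f$ is the posterior covariance matrix. Hence $f$ is convex. We let $V$ denote a draw from the posterior distribution given $X$. The following use of Stein's (1981) identity is familiar from the study of exponential weighting [e.g., Leung and Barron (2006)].

**Lemma 4.** *For every prior $\pi$ on $\Theta(m)$ and every $\theta$,*
$$D(\theta,\delta_\pi)=\mathrm E_\theta[m^2-\|V\|^2+V'X]+\theta'\mathrm E_\theta\delta_\pi(X).$$
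*If $\mathrm E_0\delta_\pi(X)=0$, then $\theta'\mathrm E_\theta\delta_\pi(X)\ge0$ and $\mathrm E_\theta f(X)\ge\mathrm E_0f(X)$.*

**Proof.** We have $\|\delta_\pi(x)\|^2=\mathrm E[\|V\|^2\mid X=x]-\operatorname{div}\delta_\pi(x)$. Stein's identity gives $\mathrm E_\theta\operatorname{div}\delta_\pi(X)=\mathrm E_\theta[(X-\theta)'\delta_\pi(X)]$, and the formula follows. The function $\theta\mapsto\mathrm E_\theta f(X)$ is convex with gradient $\mathrm E_\theta\delta_\pi(X)$. If this gradient vanishes at 0, both inequalities follow. □

## 3. Dominance results

Theorem 1 identifies the prior in $\Pi_k$ whose Bayes estimator has the largest risk. Theorem 2 converts this into an exact condition for universal dominance, and Example 1 gives some classes to which it applies. Theorem 3 shows what is lost when symmetry is weakened to mean zero. Put
$$\tau_k(m)=\mathrm E[\rho_k^2(mW_k)].$$

**Theorem 1.** *Let $1\le k\le p$, and let $\pi\in\Pi_k$ be supported in $\Theta(m)$. Then, for all $\theta\in\mathbb R^p$,*
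$$R(\theta,\delta_\pi)\le\|\theta\|^2+m^2\tau_k(m).$$
*Equality holds if and only if $\pi$ is uniform on the centered sphere of radius $m$ in a $k$-dimensional subspace orthogonal to $\theta$.*

**Proof.** We drop the subscript $k$. Write $\pi=\int\pi_s\,\sigma(ds)$ and set
$$y_s(x)=a\|P_Sx\|,\qquad Y_s(x)=L(y_s(x))+\tfrac12(m^2-a^2).$$
By Lemma 1(c), the posterior distribution of $s$ is proportional to $e^{Y_s(x)}\sigma(ds)$. Differentiating $\log\int e^{\beta t'x}\pi_s(dt)=L(\beta y_s(x))$ at $\beta=1$ gives $\mathrm E[V'x\mid X=x,s]=\psi(L(y_s(x)))$. Since $\psi'\le2$,
$$\mathrm E[m^2-\|V\|^2+V'x\mid X=x,s]=\psi(L(y_s(x)))+m^2-a^2\ge\psi(Y_s(x)).$$
Thus the quantity to be averaged is bounded below by an increasing function of the posterior weight. Since $\delta_\pi$ is odd, Lemma 4 yields
$$\begin{aligned}
D(\theta,\delta_\pi)&\ge\mathrm E_\theta\left[\frac{\int\psi(Y_s(X))e^{Y_s(X)}\sigma(ds)}{\int e^{Y_s(X)}\sigma(ds)}\right]\\
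&\ge\int\mathrm E_\theta[\psi(Y_s(X))]\,\sigma(ds)\\
&\ge\int\phi(a)\,\sigma(ds),
\end{aligned}$$
where
$$\phi(a)=\mathrm E\big[\psi\big(L(aW)+\tfrac12(m^2-a^2)\big)\big].$$
The second inequality is the covariance inequality under $\sigma$. The third holds because $\|P_SX\|$ is stochastically at least as large as $W$.

Next, for $0<a<m$,
$$\phi'(a)=\mathrm E\big[\psi'\big(L(aW)+\tfrac12(m^2-a^2)\big)\{W\rho(aW)-a\}\big].$$
The first factor is positive and nonincreasing in $W$, by Lemma 2. The second is increasing in $W$, and its mean is negative because $\mathrm E[W\rho(aW)]<a\mathrm E[W^2]/k=a$. The covariance inequality gives $\phi'(a)<0$. Therefore $D(\theta,\delta_\pi)\ge\phi(m)$.

Now let $\pi=\pi_s$ with $a=m$ and $\theta\perp S$. Then $\delta_\pi(X)\in S$ and $\|\delta_\pi(X)\|=m\rho(m\|P_SZ\|)$, so the risk is $\lambda^2+m^2\tau(m)$. By Lemma 4, the gain is $\phi(m)$. Hence $\phi(m)=m^2(1-\tau(m))$, which proves the bound and shows that these priors attain it.

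Conversely, equality forces $a=m$ and $P_S\theta=0$ for $\sigma$-almost all $s$. Equality in the first use of the covariance inequality then forces $\|P_Sx\|$ to be $\sigma$-almost surely constant, for almost all $x$. So $\sigma$ is a point mass. □

**Theorem 2.** *Let $1\le k<p$. The equation*
$$1+\tau_k(m)=H_p(m)$$
*has a unique positive root $m_{k,p}$. Universal dominance holds for $\Pi_k$ if and only if $m\le m_{k,p}$.*

**Proof.** The left side is continuous and strictly increasing from 1 to 2. By Lemma 3(b) there is a unique root, and $m\le m_{k,p}$ is equivalent to $1-\tau_k(m)\ge2-H_p(m)$. In that case, Theorem 1 and Lemma 3(a) give, for $\theta\in\Theta(m)$,
$$D(\theta,\delta_\pi)\ge m^2(1-\tau_k(m))\ge m^2(2-H_p(m))\ge D(\theta,\delta_{\rm mle}),$$
and the last inequality is strict when $\lambda<m$.

If $m>m_{k,p}$, take $\lambda=m$. Since $k<p$, there is a $k$-dimensional subspace orthogonal to $\theta$. The extremal prior of Theorem 1 then has risk $m^2(1+\tau_k(m))>R(\theta,\delta_{\rm mle})$. □

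**Example 1.** Taking $k=1$, every symmetric prior on $\Theta(m)$ yields dominance if and only if
$$1+\mathrm E[\tanh^2(mZ_1)]\le H_p(m).$$
This happens if and only if the two-point priors at $\pm me$, $\|e\|=1$, yield dominance. The smaller class of priors invariant under all sign changes of the coordinates has the same cutoff, because it contains such a two-point prior.

For general $k$, consider a model averaging prior that draws a subspace of dimension at least $k$ and then draws $\theta$ from a spherically symmetric distribution in that subspace. It belongs to $\Pi_k$, whatever the model weights and radial distributions. So it yields dominance whenever it is supported in $\Theta(m)$ with $m\le m_{k,p}$.

We will see in Corollary 1 that $m_{1,p}\to\infty$. This fails for the class of priors with mean zero.

**Theorem 3.** *For the class of priors with mean zero, and for every $p\ge2$:*

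(a) *universal dominance holds if $m\le1/5$;*

(b) *universal dominance fails if $m>C_0$, where $C_0$ is an absolute constant.*

**Proof.** (a) Let $M=e^f$ and $N=M\delta_\pi$. Then $\delta_\pi=N+(1-M)\delta_\pi$, so $\|\delta_\pi\|\le\|N\|+m|M-1|$. Let $t_1,t_2$ be independent with distribution $\pi$, and put $b=t_1't_2$. Then $\mathrm Eb=0$ and $|b|\le m^2$, so
$$\mathrm E_0\|N\|^2=\mathrm E[b(e^b-1)]\le m^2(e^{m^2}-1),$$
$$\mathrm E_0(M-1)^2=\mathrm E[e^b-1-b]\le e^{m^2}-1-m^2.$$
For $m\le1/5$, these bounds give $(\mathrm E_0\|\delta_\pi\|^2)^{1/2}<m/4$.

The Jacobian of $\delta_\pi$ lies between $0$ and $m^2I_p$, so $x-\delta_\pi(x)$ is 1-Lipschitz. Hence $\|\delta_\pi(\theta+Z)-\theta\|\le\lambda+\|\delta_\pi(Z)\|$, and $R(\theta,\delta_\pi)\le(\lambda+m/4)^2$. Thus $D(\theta,\delta_\pi)\ge7m^2/16$ on $\Theta(m)$. Lemma 3(c), with $\eta<0.15$, gives $D(\theta,\delta_{\rm mle})<m^2/3$.

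(b) Fix $j\ge3$ so large that the event
$$A=\{\|(Z_1,\ldots,Z_j)\|-|Z_1|>\tfrac56\sqrt j\}$$
has probability greater than $0.9$. If $p\le j$ and $m>\sqrt j$, the point mass at 0 has risk $m^2>p$ on the boundary. It does not yield dominance, by Lemma 3(b).

For $p>j$, use orthonormal vectors $e_0,\ldots,e_j$, and let $\theta=me_0$ and $a=\frac23\sqrt j<m$. Let $\pi_1$ be uniform on the points of their span with norm $m$ and $t_0=-a$. Let $\pi_2$ be uniform on the two points $(a/4)e_0\pm(m^2-a^2/16)^{1/2}e_1$. The prior $\pi=\frac15\pi_1+\frac45\pi_2$ has mean zero. As $m\to\infty$ with $Z$ fixed,
$$\frac1m\log\int e^{t'X}\pi_1(dt)\to-a+\|(Z_1,\ldots,Z_j)\|,\qquad\frac1m\log\int e^{t'X}\pi_2(dt)\to\frac a4+|Z_1|.$$
Both components lie on the boundary of $\Theta(m)$, so the posterior probability of $\pi_1$ tends to $1_A$ almost surely. Therefore
$$\theta'\mathrm E_\theta\delta_\pi(X)/m\to a/4-(5a/4)\mathrm P(A)<-7a/8 .$$
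By Lemma 4, $D(\theta,\delta_\pi)=\mathrm E_\theta[(Z+2\theta)'\delta_\pi(X)]$. Also $\mathrm E_\theta[Z'\delta_\pi(X)]\le m\sqrt{j+1}$. It follows that
$$\limsup_{m\to\infty}D(\theta,\delta_\pi)/m\le\sqrt{j+1}-\tfrac76\sqrt j<0.$$
This gain does not depend on $p$, and $D(\theta,\delta_{\rm mle})>0$ by Lemma 3(a). □

## 4. Priors invariant under a group

Let $G$ be a closed subgroup of $O(p)$, and let $m(G)$ be the cutoff of the class of $G$-invariant priors. Define
$$w(G)=\min_{\|u\|=1}\mathrm E\Big[\max_{g\in G}Z'gu\Big],\qquad\omega(G)=w(G)/\mu_p .$$
Thus $w(G)$ is the smallest Gaussian width of an orbit on the unit sphere. The ratio $\omega(G)\in[0,1]$ is the same quantity with $Z$ replaced by a uniform unit vector. Section 4.1 shows that $w(G)$ determines the order of $m(G)$, and Section 4.2 evaluates it in examples.

### 4.1. Dominance results for invariant priors

**Theorem 4.** *Let $\omega=\omega(G)$. For the class of $G$-invariant priors:*

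(a) *universal dominance holds if $m^2\le\omega p/(2+8\sqrt\omega)$;*

(b) *universal dominance fails if $m^2>p\min\{1,\omega/(2-2\omega)\}$.*

*In particular, $\omega p/10\le m(G)^2\le3\omega p/2$. Moreover, $m(G)^2\sim w(G)\sqrt p/2$ along any sequence of groups with $p\to\infty$ and $0<w(G)=o(\sqrt p)$.*

**Proof.** (a) We may assume that $w=w(G)>0$, so that $G$ fixes no nonzero vector. The vector $\mathrm E_0\delta_\pi(X)$ is fixed by $G$, and so it vanishes. Since $f$ is convex and $G$-invariant, for all $x$, $z$ and $g\in G$,
$$f(z)=f(g^{-1}z)\ge f(x)+z'g\delta_\pi(x)-x'\delta_\pi(x).$$
Maximize over $g$, and then average over $z\sim N_p(0,I_p)$. This gives
$$x'\delta_\pi(x)\ge w\|\delta_\pi(x)\|+f(x)-\mathrm E_0f(X).$$
Now put $x=X$, take expectations under $\theta$, and apply all three statements of Lemma 4:
$$D(\theta,\delta_\pi)\ge\mathrm E_\theta[X'\delta_\pi(X)]\ge w\,\mathrm E_\theta\|\delta_\pi(X)\|\ge(w/m)\,\mathrm E_\theta\|\delta_\pi(X)\|^2.$$
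The definition of the gain and Lemma 4 also give $D(\theta,\delta_\pi)\ge m^2-\mathrm E_\theta\|\delta_\pi(X)\|^2$. Combining the two bounds, in the notation of Lemma 3(c),
$$D(\theta,\delta_\pi)\ge\frac{m^2w}{m+w}\ge\frac{m^2\nu_p\,\omega}{\eta+\omega}.$$
By Lemma 3(c), it suffices to show that $\eta(2+\eta)(\eta+\omega)\le\omega$. The left side increases with $\eta$. At $\eta^2=\omega/K$, where $K=2+8\sqrt\omega\in[2,10]$, it equals
$$\frac\omega K\Big\{2+\sqrt\omega\,\big(K^{-1/2}+2K^{1/2}+\sqrt\omega\big)\Big\}.$$
This is at most $\omega$, because $K^{-1/2}+2K^{1/2}<7$.

(b) If $m^2>p$, the point mass at 0 does not yield dominance. Assume therefore that $m^2\le p$ and $\omega(2+p/m^2)<2$. Let $u$ attain the minimum in $w(G)$, and let $\pi$ be the invariant probability measure on the orbit of $mu$.

Give $\theta$ the uniform distribution on the boundary of $\Theta(m)$. Then $X=RU$, with $U$ uniform on the unit sphere and independent of $R$. Also $\mathrm E[\theta\mid X]=\bar g(R)U$, where $\bar g(r)=m\rho_p(mr)$. Since $\delta_\pi(X)$ lies in the convex hull of the orbit, Lemma 4 gives
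$$\mathrm E\,D(\theta,\delta_\pi)=\mathrm E[(R+\bar g(R))U'\delta_\pi(X)]\le m\omega\,\mathrm E[R+\bar g(R)].$$
The function $\bar g(r)/r$ is decreasing. The covariance inequality, under the size-biased distribution of $R$, gives
$$\mathrm E[R]\,\mathrm E[R\bar g(R)]\le\mathrm E[R^2]\,\mathrm E[\bar g(R)].$$
Here $\mathrm E[R\bar g(R)]=\mathrm E[\theta'X]=m^2$ and $\mathrm E[R^2]=p+m^2$. Hence
$$\mathrm E\,D(\theta,\delta_\pi)\le m\omega(2+p/m^2)\,\mathrm E\bar g(R)<2m\,\mathrm E\bar g(R).$$
On the other hand, put $h=R\wedge m$. Since $m^2\le p$, Lemma 1(a) gives $\bar g(R)\le h$. Thus
$$\mathrm E\,D(\theta,\delta_{\rm mle})-2m\,\mathrm E\bar g(R)=\mathrm E[(m-h)(m+h-2\bar g(R))]\ge0.$$
So $\delta_\pi$ has larger risk than $\delta_{\rm mle}$ at some boundary point.

The final assertions follow from (a), (b) and $\mu_p\sim\sqrt p$. □

**Corollary 1.** *Let $p\to\infty$, with $1\le k<p$.*

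(a) *If $k=o(p)$, then $m_{k,p}^2\sim\mu_k\sqrt p/2$. In particular, $m_{1,p}\sim(p/2\pi)^{1/4}$.*

(b) *If $k/p\to\kappa\in(0,1]$, then $m_{k,p}^2/p\to b^2/(1-b^2)$, where $b$ is the root in $(0,1/2)$ of*
$$4b^4=\kappa(1-2b)(1-b^2).$$

**Proof.** (a) Let $k\le p/2$ and $G=O(k)\times O(p-k)$. The invariant measure on an orbit is the distribution of $(a_1U,a_2QU)$, where $U$ is a uniform unit vector in $\mathbb R^k$ and $Q$ is an independent uniform isometric embedding of $\mathbb R^k$ into $\mathbb R^{p-k}$. Conditioning on $Q$ shows that every $G$-invariant prior is in $\Pi_k$. An extremal prior of Theorem 1 is $G$-invariant, so $m(G)=m_{k,p}$. Finally,
$$w(G)=\min\{a_1\mu_k+a_2\mu_{p-k}:a_1,a_2\ge0,\ a_1^2+a_2^2=1\}=\mu_k,$$
and Theorem 4 applies.

(b) Fix $\xi>0$, and let $m^2=\xi p$ and $b=\sqrt{\xi/(1+\xi)}$. At $\lambda=m$, we have $R^2/p\to1+\xi$ and $\theta'X/p\to\xi$ in probability. Bounded convergence gives $H_p(m)\to2-2b$.

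By Lemma 1, $0\le y\rho_k'(y)\le\rho_k(y)$, and so $k-1\le y(1-\rho_k^2(y))/\rho_k(y)\le k$. Since $mW_k/k\to\sqrt{\xi/\kappa}$ in probability, $\tau_k(m)\to z^2$, where $z\in(0,1)$ solves $\sqrt\xi(1-z^2)=\sqrt\kappa\,z$.

The limit $z^2+2b-1$ of $1+\tau_k(m)-H_p(m)$ is strictly increasing in $\xi$. Hence $m_{k,p}^2/p$ converges to its zero. Eliminating $z$ gives the stated equation. □

A finite group can have more than $p!$ elements, yet it adds at most a logarithmic factor to the cutoff of $\{\pm I_p\}$. This rests on the next lemma, which is proved in the Appendix. Part (a) is an auxiliary fact that uses the classification of finite simple groups. Its proof follows the reduction to primitive groups used by Collins (2008) and by Green (2020), who bounds a different width of orbits.

**Lemma 5.** (a) *$w(G)\le C\log p$ for every finite $G\subset O(p)$.*

(b) *If $p$ is a power of 2, there is a finite $G\subset O(p)$ with $w(G)\ge c\log p$.*

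**Corollary 2.** *For every finite $G\subset O(p)$, universal dominance fails when $m>Cp^{1/4}(\log p)^{1/2}$. If $p$ is a power of 2, there is a finite $G$ for which it holds whenever $m\le cp^{1/4}(\log p)^{1/2}$.*

This follows at once from Theorem 4 and Lemma 5.

### 4.2. Examples and further comments

Both examples use the following observation. Let $a_1\ge\cdots\ge a_n\ge0$. The minimum of $\sum a_iu_i$ over unit vectors with $u_1\ge\cdots\ge u_n\ge0$ equals
$$\min_{1\le j\le n}j^{-1/2}(a_1+\cdots+a_j).\tag{1}$$
Indeed, each such $u$ is a nonnegative combination of the unit vectors $j^{-1/2}(1,\ldots,1,0,\ldots,0)$, with coefficients summing to at least 1.

**Example 2.** Let $G$ be the group of signed permutations. The invariant priors include all truncations to $\Theta(m)$ of i.i.d. symmetric priors, such as Laplace and symmetric spike-and-slab priors. Here $w(G)$ is given by (1), with $a_i$ the expected $i$th largest of $|Z_1|,\ldots,|Z_p|$.

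Let $b_n=\mathrm E\max_{i\le n}|Z_i|\sim\sqrt{2\log n}$. Splitting the coordinates into $j$ blocks gives $a_1+\cdots+a_j\ge jb_{\lfloor p/j\rfloor}$. Treating $j\le\log^2p$ and $j>\log^2p$ separately, we find that $w(G)\sim a_1\sim\sqrt{2\log p}$. Hence $m(G)\sim(\frac12p\log p)^{1/4}$.

**Example 3.** Let $\theta$ be an $n\times n$ matrix, so that $p=n^2$. Let $G$ act by left and right orthogonal multiplication. The invariant priors include those whose density depends only on the singular values. By von Neumann's trace inequality, $w(G)$ is given by (1), with $a_i$ the expected $i$th largest singular value of $Z$.

The bound $a_1\le2\sqrt n$ [Vershynin (2018), Section 7.3] and the quarter-circle law show that $a_i\sim2\sqrt n$ for fixed $i$, and that $a_1+\cdots+a_n\ge cn^{3/2}$. Thus the $j$th term of (1) is at least $\max\{a_j,c\sqrt{jn}\}$. It follows that $w(G)\sim2\sqrt n$ and $m(G)\sim p^{3/8}$.

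**Table 1.** *Cutoffs for universal dominance as $p\to\infty$*

| Class of priors | Cutoff | Source |
|---|---|---|
| Mean zero | between $1/5$ and $C_0$ | Theorem 3 |
| Symmetric | $\sim(p/2\pi)^{1/4}$ | Corollary 1 |
| Invariant under signed permutations | $\sim(\frac12p\log p)^{1/4}$ | Example 2 |
| Invariant under a given finite group | $\le Cp^{1/4}(\log p)^{1/2}$ | Corollary 2 |
| Bi-orthogonally invariant, square matrices | $\sim p^{3/8}$ | Example 3 |
| $\Pi_k$, with $k\to\infty$ and $k=o(p)$ | $\sim(kp/4)^{1/4}$ | Corollary 1 |
| $\Pi_{p-1}$ | $\sim(\xi_1p)^{1/2}$, $\xi_1\approx0.217$ | Corollary 1 |
| Orthogonally invariant | $\sim(p/3)^{1/2}$ | Fourdrinier and Marchand (2010) |

**Remark 1.** The last two rows differ because, for $k=p$, no nonzero $\theta$ is orthogonal to the support of an extremal prior. The bound of Theorem 1 is then attained only at $\theta=0$. The constant $1/3$ in the last row cannot be improved. Indeed, $H_p(\sqrt{\xi p})\to2-2\sqrt{\xi/(1+\xi)}<1$ for $\xi>1/3$, so the point mass at 0 fails beyond it.

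**Remark 2.** For a general group, we have not shown that the radii at which universal dominance holds form an interval. Theorem 4 decides every radius outside the gap between its two bounds. The ratio of these bounds on $m^2$ is at most 15, and it tends to 1 as $\omega\to0$.

## Appendix

**Proof of Lemma 2.** Drop the subscript $k$, and let $q(y)=y\rho'(y)/\rho(y)$. Then $\psi'(L(y))=1+q(y)$. By Lemma 1(a), $0\le q\le1$ and $q(0+)=1$. Lemma 1(b) gives $q=y/\rho-y\rho-(k-1)$, and therefore
$$q'=\frac{1+\rho^2}{\rho}(\gamma-q),\qquad\text{where }\gamma=\frac{1-\rho^2}{1+\rho^2}.$$
The function $\gamma$ decreases from $\gamma(0)=1$. Suppose that $q<\gamma$ on some maximal open interval. Then $q-\gamma$ tends to 0 at its left endpoint and is increasing on it, which is a contradiction. Hence $q\ge\gamma$ and $q'\le0$, so $\psi$ is concave. □

**Proof of Lemma 3.** (a) At $\lambda=0$, the gain is $\mathrm E(m^2-R^2)_+>0$. Write $\theta=\lambda e$ and $\delta=\delta_{\rm mle}$. The directional derivative $\partial_e(e'\delta)$ is nonnegative, so for $\lambda>0$,
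$$\begin{aligned}
\frac{dD}{d\lambda}&=-2\mathrm E_\theta[e'X\,1_{\{R<m\}}]+2\mathrm E_\theta[e'\delta]+2\lambda\mathrm E_\theta[\partial_e(e'\delta)]\\
&\ge2m\,\mathrm E_\theta[\rho_p(\lambda R)1_{\{R>m\}}]>0.
\end{aligned}$$

(b) Let $B$ be the unit ball, let $\|e\|=1$, and let $v_m$ be the projection of $Z/m$ onto $B-e$. Then $H_p(m)=\mathrm E\|v_m\|^2$. Continuity follows by bounded convergence. So does $H_p(0+)=2$, because $v_m\to Z/\|Z\|-e$. Since $0\in B-e$, we have $\|v_m\|\le\|Z\|/m$, which gives $H_p(m)\le p/m^2$.

The point $v_m$ minimizes $m\|v\|^2-2Z'v$ over $B-e$. Adding the optimality inequalities for two radii gives $(m_1-m_2)(\|v_{m_1}\|^2-\|v_{m_2}\|^2)\le0$. Hence $H_p$ is nonincreasing.

(c) From $p=\mu_p\mu_{p+1}\le\mu_p\sqrt{p+1}$, we obtain $\nu_p\ge\sqrt{2/3}>3/4$. Jensen's inequality gives $\nu_p\le1$.

We use the standard identity $\mathrm E_\theta[h(R)\theta'X]=\lambda^2\mathrm E[h(\tilde R)]$, where $\tilde R^2\sim\chi^2_{p+2}(\lambda^2)$. With the stochastic ordering of noncentral chi-square variables, it gives
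$$\begin{aligned}
D(\theta,\delta_{\rm mle})&=\mathrm E_\theta(m^2-R^2)_++2\lambda^2\mathrm E[1\wedge m/\tilde R]\\
&\le\mathrm E(m^2-W_p^2)_++2m^3\mathrm E[1/W_{p+2}].
\end{aligned}$$
Here $\mathrm E[1/W_{p+2}]=\mu_p/p$. The first term is at most $3m^4/(4p)$. For $p=2$, this holds because the density of $W_2^2$ is at most $1/2$. For $p\ge3$, use $(m^2-v)_+\le m^4/(4v)$ and $\mathrm EW_p^{-2}=1/(p-2)\le3/p$. Thus
$$D(\theta,\delta_{\rm mle})\le m^2(\tfrac34\eta^2+2\nu_p\eta)<m^2\nu_p\,\eta(2+\eta).\qquad\square$$

**Proof of Lemma 5.** (a) We show that every finite unitary group $G$ on $\mathbb C^d$ has an orbit on complex lines of size $N\le\exp(C\log^2d)$.

This suffices. Take $d=p$, and let the unit vector $v$ span a line of such an orbit, with $\|\operatorname{Re}v\|^2\ge1/2$. Put $u=\operatorname{Re}v/\|\operatorname{Re}v\|$. Then $Z'gu\le\sqrt2\,|Z'gv|$, and $|Z'gv|$ depends only on the line through $gv$. So $\max_gZ'gu$ is at most twice the maximum of $4N$ centered normal variables with variances at most 1. Hence $w(G)\le2\sqrt{2\log(4N)}$.

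We use induction on $d$, the case $d=1$ being trivial. If $G$ is reducible, pass to an invariant subspace. If $G$ permutes $j\ge2$ summands of dimension $d/j$ transitively, apply the induction hypothesis to the stabilizer of one summand. This gives an orbit of size at most $j\exp(C\log^2(d/j))\le\exp(C\log^2d)$, provided that $C\ge1/\log2$.

We may therefore assume that $G$ is primitive. By Clifford's theorem, every normal subgroup acts isotypically. So every abelian normal subgroup lies in the group $K$ of scalars in $G$. Let $F$ be the Fitting subgroup of $G$, and let $E$ be the central product of its quasisimple components $S_1,\ldots,S_l$. Then $E$ centralizes $F$, and $C_G(FE)\subset FE$ [Aschbacher (2000), Section 31]. Hence $C_G(FE)=K$.

*The Fitting subgroup.* If $F$ had nilpotency class $n\ge3$, the $(n-1)$th term of its lower central series would be abelian, normal in $G$ and not central. Hence $[F,F]\subset K$. Every nonscalar element of $F$ is thus conjugate to a nontrivial scalar multiple of itself, and has trace zero. Coset representatives of $K$ in $F$ are therefore orthogonal matrices for the trace inner product, and $|F:K|\le d^2$.

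So $F$ is generated by $K$ and at most $2\log_2d$ further elements. Each of these has at most $d^3$ conjugates in $G$, since a coset of $K$ contains at most $d$ elements of a given determinant. Thus $|G:C_G(F)|\le d^{6\log_2d}$. Also, $C_G(F)/EK$ embeds in $\operatorname{Out}(E)$. Writing $\bar S_i$ for the simple quotient of $S_i$, we obtain
$$|G:EK|\le d^{6\log_2d}\;l!\prod_{i=1}^l|\operatorname{Out}(\bar S_i)|.\tag{2}$$

*The components.* An irreducible $E$-submodule of $\mathbb C^d$ is faithful. It is a tensor product of irreducible $S_i$-modules of dimensions $d_i\ge2$, with $\prod d_i\le d$. Hence $l\le\log_2d$ and $\sum\log^2d_i\le\log^2d$. Taking a tensor product of lines and using (2), it remains to find in the $i$th module an $S_i$-orbit of $N_i$ lines with
$$N_i|\operatorname{Out}(\bar S_i)|\le\exp(C_1\log^2d_i),\tag{3}$$
where $C_1$ is an absolute constant.

The left side of (3) is always at most $|\operatorname{Aut}(\bar S_i)|$, so finitely many simple groups may be ignored. By the classification, two cases remain.

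If $\bar S_i$ is of Lie type, with rank $r$ over a field of $q$ elements, then $|\operatorname{Aut}(\bar S_i)|\le q^{O(r^2)}$. Moreover, $d_i\ge q^{cr}$ [Landazuri and Seitz (1974)]. This gives (3).

Now let $\bar S_i=A_n$ with $n\ge8$, so that $|\operatorname{Out}(\bar S_i)|=2$. A faithful module of the double cover has $d_i\ge2^{\lfloor n/2\rfloor-1}$ [Schur (1911)], which gives (3). Otherwise $d_i\ge n-1$, and the module is the restriction, or one half of the restriction, of the irreducible module of the symmetric group for a partition $\alpha$. We may take the first row $\alpha_1$ to be at least as long as the first column.

The symmetric group module has a nonzero vector fixed by the permutations of $\alpha_1$ letters. If the restriction splits, a transposition exchanges the halves, so this vector has a nonzero component in each. Hence $N_i\le n!/\alpha_1!\le n^{n-\alpha_1}$.

Let the diagram of $\alpha$ have $J$ antidiagonals. Filling them in succession, each in an arbitrary order, produces at least $2^{n-J}$ standard tableaux. Thus $2d_i\ge2^{n-J}$. If $J>\alpha_1$, a cell on the last antidiagonal lies outside the first column and has at least $J-\alpha_1$ rows above it. Then $n-\alpha_1\ge2(J-\alpha_1)$. In all cases, therefore, $n-\alpha_1\le2(n-J)\le2\log_2(2d_i)$, and (3) follows.

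(b) Let $p=2^n$, and index the coordinates by $x\in\mathbb F_2^n$. For a polynomial $q$ over $\mathbb F_2$ of degree at most 2, let $\Delta_q=\operatorname{diag}((-1)^{q(x)})$. Let $\Gamma=p^{-1/2}((-1)^{x'y})$ be the Hadamard matrix. These matrices belong to the real Clifford group $G$, which is finite [Nebe, Rains and Sloane (2001)].

Fix a unit vector $u$. Any one of four distinct points can be separated from the other three by a product of two affine functions. Hence, for uniformly random $q$, the signs $(-1)^{q(x)}$ are 4-wise independent, and $\mathrm E\sum_y(\Gamma\Delta_qu)_y^4\le3/p$. Replacing $u$ by a point of its orbit, we may assume that $\sum u_x^4\le3/p$.

The bias $|p^{-1}\sum_x(-1)^{q(x)}|$ is 0 or $2^{-h}$, where $2h$ is the rank of the alternating matrix of $q$ [MacWilliams and Sloane (1977), Chapter 15]. Bias greater than $1/16$ requires rank at most 6, and this holds for at most $2^{13n+1}$ polynomials. A greedy choice gives a set $\mathcal C$ of $2^{n^2/2-O(n)}$ polynomials whose pairwise differences have bias at most $1/16$.

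Fix $q_0\in\mathcal C$, and suppose that $q_1,\ldots,q_N\in\mathcal C$ are distinct and satisfy $(\Delta_{q_i}u)'\Delta_{q_0}u\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac{N^2}4\le\Big(\sum_xu_x^4\Big)\sum_x\Big(\sum_{i=1}^N(-1)^{q_i(x)}\Big)^2\le3\Big(N+\frac{N^2}{16}\Big),$$
so $N\le48$. The orbit of $u$ thus contains at least $|\mathcal C|/48$ points at mutual distances greater than 1. Sudakov's inequality [Vershynin (2018), Section 7.4] bounds its Gaussian width below by $c\{\log(|\mathcal C|/48)\}^{1/2}$. This is at least a constant multiple of $n$ when $n$ is large. For the remaining $n$, we have $w(G)\ge\mu_1$ because $-I_p\in G$. □
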